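# The exact minimax error in estimating the eigenvalues of a covariance matrix from a small number of observations

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines how accurately the individual eigenvalues of an arbitrary $M\times M$ covariance matrix can be estimated from $N$ Gaussian observations, when $M,N\to\infty$ and $M/N\to c\in(0,\infty)$. The minimax value of the largest relative error tends to $\min(1,\sqrt c)$, whereas the worst case for the sample eigenvalues is $2\sqrt c+c$. The minimax error of each single eigenvalue is also found. It is the relative half-width of the widest gap, in a two-eigenvalue model, at which Mestre's splitting condition fails. A closed-form estimator attains these limits up to an arbitrarily small term. Its guarantee, in probability, needs only independent, identically distributed components with finite fourth moment.

## I. INTRODUCTION

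Many decisions in signal processing rest on a particular eigenvalue of a covariance matrix, such as the power of the strongest source, the noise floor, or the weakest component retained in a model. These quantities must often be inferred from a number of observations comparable to their dimension.

Let $y(1),\dots,y(N)$ be independent, identically distributed (i.i.d.) $M$-dimensional observations with zero mean and positive definite covariance $R$, and let

$$\hat R=\frac1N\sum_{n=1}^N y(n)y^H(n).$$

The eigenvalues of $R$ and $\hat R$, repeated according to multiplicity, are $\gamma_1\le\dots\le\gamma_M$ and $\hat\lambda_1\le\dots\le\hat\lambda_M$.

Mestre [1], [2] constructed eigenvalue estimators that are consistent when $M$ and $N$ grow at the same rate. He assumed known multiplicities proportional to $M$, together with a splitting condition on the sample spectrum. In [1] he also suggested setting all multiplicities to one when they are unknown, and reported good simulation results without splitting. This raises the question of what any estimator can guarantee when nothing is assumed about the spectrum.

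We answer this question, with the exact constant, for every index $k$. The answer is determined by the splitting condition itself. We treat eigenvalues only, and not their subspaces.

## II. TRADITIONAL ESTIMATION OF THE EIGENVALUES

We work under two assumptions.

**(As1)** The matrix of observations is $Y=R^{1/2}X$. The $M\times N$ matrix $X$ has i.i.d. real or complex entries, drawn from a fixed law with zero mean, unit variance and finite fourth moment.

**(As2)** $M,N\to\infty$ with $M/N\to c\in(0,\infty)$.

In the *Gaussian case* the entries are circular complex Gaussian, or else they are real Gaussian and $R$ is real. Suprema and infima over $R$ range over all positive definite matrices, with no bound on the condition number. "With high probability" means with probability tending to one.

Write $W=XX^H/N$. By the min–max principle, $\hat\lambda_k/\gamma_k$ lies between the extreme eigenvalues of $W$, whose limits are known [3, Ch. 5]. Hence

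$$\sup_R\max_k|\hat\lambda_k/\gamma_k-1|=\|W-I_M\|\to 2\sqrt c+c\quad\text{in probability}.\tag{1}$$

Earlier improvements on the sample eigenvalues are mainly of three kinds.

- For finitely many distinct eigenvalues with proportional multiplicities, moment methods remove the splitting condition [4], [5].
- For general spectra, one can estimate the eigenvalue distribution and its linear statistics [6]–[9]. Such averaged guarantees do not control every individual $\gamma_k$.
- For spiked models, minimax rates are known up to constants [10], and spikes whose sample eigenvalues leave the bulk can be estimated consistently [11], [12].

The closest impossibility result is that of Onatski, Moreira and Hallin [13]. They show that a single spike below $1+\sqrt c$ over a white background gives a law of the sample eigenvalues contiguous to that of $R=I_M$. This already points to the constant found below for the largest eigenvalue. Those two hypotheses can still be tested with nontrivial power, and Dobriban [14] gives such tests for general backgrounds. To find the exact risk we need hypotheses that are almost indistinguishable, at every index, and a matching estimator valid for every $R$.

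## III. THE ASYMPTOTIC SPECTRUM AND THE WIDEST UNSPLIT GAP

Let $\nu_R=N^{-1}\sum_j\delta_{\gamma_j}$, a measure of mass $M/N$. Let $\hat F_R$ be the eigenvalue distribution of the $N\times N$ matrix $X^HRX/N$. For a finite, compactly supported measure $\nu$ on $[0,\infty)$, not concentrated at zero, define

$$\zeta_\nu(\omega)=\omega+\int\frac{t\omega}{\omega-t}\,d\nu(t),\qquad \rho_\nu(\omega)=\int\frac{t^2}{|\omega-t|^2}\,d\nu(t).$$

Then

$$\operatorname{Im}\zeta_\nu(\omega)=(1-\rho_\nu(\omega))\operatorname{Im}\omega.\tag{2}$$

We use three published facts. In (F1) and (F3), (As1) holds, $N\to\infty$, the matrices $R\ge0$ have bounded norm, and $\nu_R\to\nu$ weakly.

**(F1)** [15] $\hat F_R$ converges weakly, in probability, to a compactly supported law $F_\nu$. The function $\omega_\nu(z)=\big(\int(z-\lambda)^{-1}dF_\nu(\lambda)\big)^{-1}$ maps the upper half-plane $\mathbb C^+$ into itself, and $\zeta_\nu(\omega_\nu(z))=z$.

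**(F2)** [16] If $x>0$ lies outside $\operatorname{supp}F_\nu$, then $w=\omega_\nu(x)$ is real, nonzero and outside $\operatorname{supp}\nu$. Moreover $\zeta_\nu(w)=x$ and $\rho_\nu(w)<1$.

**(F3)** (Exact separation [16], [17].) Suppose that $w>0$, $\zeta_\nu(w)>0$, $\rho_\nu(w)<1$, and a fixed neighborhood of $w$ contains no eigenvalue of $R$. Then, with high probability, $\#\{j:\hat\lambda_j>\zeta_\nu(w)\}=\#\{j:\gamma_j>w\}$.

In this notation, the splitting condition of [1] asks that $\rho_\nu$ fall below one in the gaps next to the eigenvalue of interest. For $\nu=l\delta_a+u\delta_b$ with $0<a<b$, elementary minimization gives

$$\inf_{a<w<b}\rho_\nu(w)=\frac{\big((la^2)^{1/3}+(ub^2)^{1/3}\big)^3}{(b-a)^2}.\tag{3}$$

Let $l,u\ge0$ with $l+u>0$. If $u<1$, define $e(l,u)$ as the root in $(0,1)$ of

$$l^{1/3}(1-e)^{2/3}+u^{1/3}(1+e)^{2/3}=(2e)^{2/3}.\tag{4}$$

If $u\ge1$, set $e(l,u)=1$. After division by $e^{2/3}$, the left side of (4) decreases strictly from $\infty$ to $2^{2/3}u^{1/3}$. The root is therefore unique, and $e(l,u)$ is continuous. Moreover, for $a=1-e'$ and $b=1+e'$, the quantity (3) exceeds one exactly when $e'<e(l,u)$.

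Hölder's inequality applied to (4) gives $e\le\sqrt{l+u}$, with equality when $l:u=(1-e):(1+e)$. Thus

$$\max_{l+u=c}e(l,u)=\min(1,\sqrt c).\tag{5}$$

To each index $k$ we attach the deterministic numbers

$$l_k=\frac{k-\frac12}{N},\qquad u_k=\frac{M-k+\frac12}{N},\qquad e_k=e(l_k,u_k),$$

$$w_k=1-e_k+\big(2l_ke_k(1-e_k)^2\big)^{1/3}.$$

Suppose $u_k<1$. For the masses $l_k,u_k$ placed at $1-e_k$ and $1+e_k$, the infimum (3) equals one and is attained at $w_k$.

## IV. MAIN RESULTS

The proofs are given in the appendices.

### A. A lower bound for all estimators

**Theorem 1:** Assume (As1)–(As2) in the Gaussian case. Let $\tilde\gamma_1,\dots,\tilde\gamma_M$ be any estimators based on $Y$.

(a) For every sequence of indices $k=k(N)$,

$$\liminf\Big(\sup_R\mathbb E|\tilde\gamma_k/\gamma_k-1|-e_k\Big)\ge0.$$

(b) For every $0<e_*<\min(1,\sqrt c)$,

$$\sup_R\mathbb P\Big(\max_k|\tilde\gamma_k/\gamma_k-1|>e_*\Big)\to1.$$

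Both statements remain true if all multiplicities are known to be one.

The reason is that an eigenvalue can be carried across an unsplit gap almost undetectably, provided finitely many others move to compensate. For a spectrum $\boldsymbol\gamma$, let $\mathbb P_{\boldsymbol\gamma}$ be the law of $Y$ in the Gaussian case when $R$ has this spectrum and Haar-distributed eigenvectors.

**Proposition 1:** Let $\mathcal T\subset(0,\infty)$ be compact, and let $\nu$ be a finite measure on $\mathcal T$. Let $\mathcal I\subset(0,\infty)\setminus\mathcal T$ be an open interval on which $\rho_\nu>1$. Fix $\theta_0,\theta_1\in\mathcal I$, a nonempty open interval $\mathcal I_0\subset\mathcal I$, and $\varepsilon>0$.

Then there exist an integer $n$ and lists $\mathbf t_0,\mathbf t_1\in\mathcal I_0^{\,n}$ with the following property. For any sequence of lists $\mathbf b$ of points of $\mathcal T$ with $N^{-1}\sum_i\delta_{b_i}\to\nu$,

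$$\limsup_{N\to\infty} d_{\rm TV}\big(\mathbb P_{(\mathbf b,\theta_0,\mathbf t_0)},\mathbb P_{(\mathbf b,\theta_1,\mathbf t_1)}\big)\le\varepsilon.$$

The bound persists if the same further eigenvalues are appended to both spectra.

The eigenvalue that moves has multiplicity one, so there is no conflict with the consistency results of [1], [4], [5].

### B. An estimator that attains the bound

Define

$$\hat\omega(z)=\Big(\int\frac{d\hat F_R(\lambda)}{z-\lambda}\Big)^{-1}=z\Big(1-\frac1N\sum_{j=1}^M\frac{\hat\lambda_j}{\hat\lambda_j-z}\Big)^{-1}.$$

Its nonzero poles are the points $\hat\mu_j$ of [1]. For $u_k<1$ and a smoothing parameter $h\in(0,1)$, set

$$\hat\gamma_k=\frac{1-e_k^2}{w_k}\,\big|\hat\omega\big(\hat\lambda_k(1+\mathrm ih)\big)\big|,\tag{6}$$

with $\hat\gamma_k=0$ if $\hat\lambda_k=0$. The function $\omega$ also underlies the spike estimator of [12] and the shrinkage formula of [18]. What is new in (6) is the index-dependent factor, which comes from the following deterministic inequality.

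**Proposition 2:** Let $M$, $N$ and $R>0$ be arbitrary, let $\nu=\nu_R$, and suppose $u_k<1$. If $x>0$ satisfies $F_\nu((x,\infty))\le u_k\le F_\nu([x,\infty))$, then $\omega_\nu(x)=\lim_{y\downarrow0}\omega_\nu(x+\mathrm iy)$ exists and

$$\frac{1-e_k}{w_k}\le\frac{\gamma_k}{|\omega_\nu(x)|}\le\frac{1+e_k}{w_k}.$$

**Theorem 2:** Assume (As1)–(As2) and let $\delta\in(0,1)$. There is a constant $C=C(c,\delta)$ such that, for every fixed $h\in(0,1)$,

$$\inf_R\mathbb P\Big(|\hat\gamma_k/\gamma_k-1|\le e_k+Ch^{1/3}\ \text{ for all }k\text{ with }u_k\le1-\delta\Big)\to1.$$

When $c<1$, taking $\delta<1-c$ covers all the eigenvalues.

**Corollary 1:** Under (As1)–(As2) in the Gaussian case, uniformly in $k$,

$$\inf_{\tilde\gamma_k}\sup_R\mathbb E\Big|\frac{\tilde\gamma_k}{\gamma_k}-1\Big|=e_k+o(1),$$

and

$$\inf_{\tilde\gamma}\sup_R\mathbb E\max_k\Big|\frac{\tilde\gamma_k}{\gamma_k}-1\Big|\to\min(1,\sqrt c).$$

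## V. NUMERICAL VALUES

For the extreme eigenvalues, (4) can be solved explicitly. The table evaluates the limits at the two ratios $M/N$ used in the experiments of [1]. The entries are values of the formulas, not simulations.

| Worst-case relative error | Limit | $c=1/3$ | $c=5/4$ |
|---|---|---|---|
| All eigenvalues, sample estimates | $2\sqrt c+c$ | 1.488 | 3.486 |
| All eigenvalues, minimax | $\min(1,\sqrt c)$ | 0.577 | 1 |
| Largest eigenvalue, minimax | $\sqrt c/(2+\sqrt c)$ | 0.224 | 0.359 |
| Smallest eigenvalue, minimax | $\sqrt c/(2-\sqrt c)$ if $c<1$, otherwise $1$ | 0.406 | 1 |

For $c<1$, the hardest eigenvalue is neither extreme. By the equality case in (5), it has index $k\approx M(1-\sqrt c)/2$.

## VI. CONCLUSIONS

For Gaussian observations in proportional dimension, the splitting condition of [1] fixes the worst-case accuracy with which any estimator can locate each eigenvalue. For a fixed $\epsilon\in(0,1)$, estimating all eigenvalues of an arbitrary covariance matrix within relative error $\epsilon$ has a sharp threshold at $N=M/\epsilon^2$. If $\lim N/M$ exceeds $1/\epsilon^2$, the estimator (6) with small $h$ succeeds with high probability. If the limit is smaller, every estimator fails with high probability for some covariance matrices.

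## APPENDIX A: PROOFS OF PROPOSITION 1 AND THEOREM 1

In the proof of Proposition 1, the $\gamma_i$ are not ordered. Under $\mathbb P_{\boldsymbol\gamma}$, the Gram matrix $G=Y^HY$ has the law of $\sum_i\gamma_ix_ix_i^H$, where the $x_i$ are independent standard Gaussian $N$-vectors. Given $G$, the matrix $Y$ is uniform on an orbit of the unitary (or orthogonal) group, whatever $\boldsymbol\gamma$ is. It is therefore enough to compare the laws of $G$. Appending eigenvalues adds an independent matrix to $G$, which cannot increase total variation.

Put $Z_i=(x_ix_i^H-I_N)/\gamma_i$. For a tuple $\mathbf i=(i_1,\dots,i_j)$ of **distinct** indices, write

$$[\mathbf i]=\mathbb E\big[\operatorname{tr}(Z_{i_1}\cdots Z_{i_j})\mid G\big].$$

Cycles over distinct indices are used in [8] to build estimators. Here they will bound the information in $G$.

Along a $C^1$ path of spectra, the score of the vectors $\gamma_i^{1/2}x_i$ is $\sum_i\dot\gamma_i\operatorname{tr}Z_i$, or half of this in the real case. Differentiating the probability of an event determined by $G$ bounds the distance between the endpoints of the path:

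$$d_{\rm TV}\le\int\Big\|\sum_i\dot\gamma_i[i]\Big\|_2\,d\tau.\tag{7}$$

**Lemma 1:** For distinct indices $i_1,\dots,i_j,m$,

$$[i_1,\dots,i_{j-1},m]=[i_1,\dots,i_j]+(\gamma_m-\gamma_{i_j})[i_1,\dots,i_j,m].\tag{8}$$

For complex coefficients $a_{\mathbf i}$ indexed by tuples of length $j$,

$$\Big\|\sum_{\mathbf i}a_{\mathbf i}[\mathbf i]\Big\|_2^2\le2j(N+2j)^j\sum_{\mathbf i}|a_{\mathbf i}|^2\prod_{r=1}^j\gamma_{i_r}^{-2}.\tag{9}$$

*Proof:* For Hermitian $\Xi$, let $\Phi(\gamma)=\mathrm i\Xi(I_N-\mathrm i\gamma\Xi)^{-1}$. In the real case, take $\Xi$ real and use $2\Xi$ in $\Phi$. Independence and Gaussian integration give

$$\mathbb E\big([\mathbf i]\exp(\mathrm i\operatorname{tr}\Xi G)\big)=\operatorname{tr}\big(\Phi(\gamma_{i_1})\cdots\Phi(\gamma_{i_j})\big)\,\mathbb E\exp(\mathrm i\operatorname{tr}\Xi G).$$

Since $\Phi(\theta)=\Phi(\gamma)+(\theta-\gamma)\Phi(\gamma)\Phi(\theta)$, uniqueness of Fourier transforms proves (8).

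For (9), drop the conditional expectation, which is an $L^2$ contraction, and rescale so that all $\gamma_i=1$. Traces with different index sets are orthogonal, because the $Z_i$ are independent and centered. It remains to bound the row sums of the nonnegative matrix of inner products between the orderings of one index set.

In the complex case, $\mathbb E (Z_i)_{ab}\overline{(Z_i)_{cd}}=\delta_{ac}\delta_{bd}$. Two orderings with cyclic permutations $\sigma,\sigma'$ thus have inner product $N^{\#(\sigma'\sigma^{-1})}$, where $\#$ counts cycles. Each $\sigma'$ arises from $j$ orderings, so a row sum is at most

$$j\sum_{\pi\in S_j}N^{\#\pi}=jN(N+1)\cdots(N+j-1).$$

In the real case, the covariance has the extra term $\delta_{ad}\delta_{bc}$, so each factor may also be transposed. An ordering and a choice of transposes define a perfect matching of the $2j$ matrix indices. This matching contributes $N$ to the power of the number of loops it forms with the matching of the first trace. Each matching arises at most $2j$ times, and the sum over all matchings is $N(N+2)\cdots(N+2j-2)$. ∎

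*Proof of Proposition 1:* Shrinking $\mathcal I_0$ if necessary, choose a compact interval $\mathcal J\subset\mathcal I$ containing $\mathcal I_0$, $\theta_0$ and $\theta_1$. Call the indices of $\mathbf b$ the bulk.

*Step 1: an analytic representation of the score.* For bulk indices $i$ and complex $\theta$ near $\mathcal J$, put

$$v_i=\frac{\gamma_i^2}{(\theta-\gamma_i)^2},\qquad V=\sum_iv_i,\qquad d=\lfloor\sqrt N\rfloor,\qquad V_*=|V|-d\max_i|v_i|.$$

Both $V/N$ and $\sum_i|v_i|/N$ converge uniformly near $\mathcal J$, and on $\mathcal J$ their common limit is $\rho_\nu>1$. Hence there are a number $q<1$ and a closed rectangle $D$ such that, for large $N$,

$$V_*>0,\qquad (N+2d+2)\sum_i|v_i|\le qV_*^2\qquad\text{on }D.\tag{10}$$

We take $D$ symmetric about the real axis, disjoint from $\mathcal T$, and with $\mathcal J$ in its interior. Both $D$ and $q$ depend only on $\nu,\mathcal T,\mathcal J$.

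For tuples of distinct bulk indices with length $j\le d$, define

$$p_{\mathbf i}(\theta)=\prod_{r=1}^j\frac{v_{i_r}}{V-v_{i_1}-\dots-v_{i_{r-1}}}.$$

Summing over the last index gives the weight of the shortened tuple.

Let $m$ be a non-bulk index with $\gamma_m\in\mathcal J$. Apply (8) $d$ times, averaging over the new index each time with these weights. The result is $[m]=\Psi(\gamma_m)+E_m$, where

$$\Psi(\theta)=\sum_{j=1}^d\sum_{|\mathbf i|=j}p_{\mathbf i}(\theta)\prod_{r<j}(\theta-\gamma_{i_r})\,[\mathbf i],$$

$$E_m=\sum_{|\mathbf i|=d}p_{\mathbf i}(\gamma_m)\prod_{r\le d}(\gamma_m-\gamma_{i_r})\,[\mathbf i,m].$$

On $D$ we have

$$|p_{\mathbf i}|^2\prod_{r\le j}\frac{|\theta-\gamma_{i_r}|^2}{\gamma_{i_r}^2}\le V_*^{-2j}\prod_{r\le j}|v_{i_r}|.$$

By (9) and (10), the $j$th term of $\Psi$ has squared norm at most $2jq^j/\operatorname{dist}(D,\mathcal T)^2$. Likewise $\|E_m\|_2^2=O(Ndq^d)=o(1)$. These bounds are uniform in the non-bulk eigenvalues.

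Thus $\Psi$ is an $L^2$-valued analytic function on $D$, bounded independently of $N$. If only non-bulk eigenvalues in $\mathcal J$ move, Cauchy's formula gives

$$\Big\|\sum_m\dot\gamma_m[m]\Big\|_2\le C\max_{z\in\partial D}\Big|\sum_m\frac{\dot\gamma_m}{z-\gamma_m}\Big|+o(1)\sum_m|\dot\gamma_m|,\tag{11}$$

where $C=C(\nu,\mathcal T,\mathcal J)$.

*Step 2: compensation.* Suppose a measure on $\partial D$ annihilates $(z-t)^{-1}$ for all $t\in\mathcal I_0$. By analyticity it does so for all $t$ in the interior of $D$. By the Hahn–Banach theorem, each $(z-\theta)^{-1}$ with $\theta\in\mathcal J$ is therefore a uniform limit on $\partial D$ of linear combinations of the functions $(z-t)^{-1}$, $t\in\mathcal I_0$. The symmetry of $D$ allows real coefficients.

Fix $\varepsilon'>0$. Approximating on a fine grid of $\theta$ and interpolating linearly, we obtain points $t_1,\dots,t_r\in\mathcal I_0$ and continuous real functions $\beta_s$ with

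$$\Big|\frac1{z-\theta}-\sum_{s=1}^r\frac{\beta_s(\theta)}{z-t_s}\Big|\le\varepsilon'\qquad(z\in\partial D,\ \theta\in\mathcal J).$$

Move one eigenvalue $\theta$ from $\theta_0$ to $\theta_1$, and accompany it by $K$ copies of each of

$$t_s(\theta)=t_s-\frac1K\int_{\theta_0}^{\theta}\beta_s(\tau)\,d\tau.$$

For a large $K$, independent of $N$, these points stay in $\mathcal I_0$ and the maximum in (11) is at most $2\varepsilon'$. By (7), the total variation is at most $2C\varepsilon'|\theta_1-\theta_0|+o(1)$. Take $\varepsilon'$ small and $n=Kr$. ∎

*Proof of Theorem 1:* (a) Pass to a subsequence along which $(l_k,u_k)\to(l,u)$. Fix $0<e'<e''<e(l,u)$, and set

$$a=1-e'',\qquad b=1+e'',\qquad\theta_0=1-e',\qquad\theta_1=1+e'.$$

By (3), Proposition 1 applies to $\nu=l\delta_a+u\delta_b$ and $\mathcal I=(a,b)$.

- If $l>0$, take $\mathcal I_0=(a,\theta_0)$, with a bulk of $k-1-n$ copies of $a$ and $M-k$ copies of $b$.
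- If $l=0$, take $\mathcal I_0=(\theta_1,b)$, with a bulk of $k-1$ copies of $a$ and $M-k-n$ copies of $b$.

In either case, the $k$th ordered eigenvalue is $\theta_0$ in one spectrum and $\theta_1$ in the other.

Clipping the estimator to $[\theta_0,\theta_1]$ can only lower both risks. The weights $\theta_0/2$ and $\theta_1/2$ sum to one, so the worst-case risk is at least

$$\sum_{j=0,1}\frac{\theta_j}{2}\,\mathbb E_j\Big|\frac{\tilde\gamma_k}{\theta_j}-1\Big|=e'+\tfrac12\big(\mathbb E_0\tilde\gamma_k-\mathbb E_1\tilde\gamma_k\big)\ge e'(1-d_{\rm TV}).$$

Let $N\to\infty$, then $\varepsilon\to0$ and $e'\uparrow e(l,u)$.

(b) By (5) and continuity, choose $l>0$ and $u=c-l$ with $e(l,u)>e_*$. Use the construction above with $e'>e_*$. For $j=0,\dots,J$, form a spectrum with $j$ copies of $(\theta_1,\mathbf t_1)$, $J-j$ copies of $(\theta_0,\mathbf t_0)$, and a common bulk of size $M-J(n+1)$ with limit $\nu$. Consecutive laws are within $\varepsilon+o(1)$ in total variation.

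Any two of these ordered spectra have an index at which one equals $\theta_0$ and the other $\theta_1$. Since $\theta_0(1+e_*)<\theta_1(1-e_*)$, the events of estimating the respective spectra within relative error $e_*$ are disjoint. One of them therefore has probability at most $1/(J+1)+J\varepsilon+o(1)$ under its own law. Take $J$ large and then $\varepsilon$ small.

Finally, for fixed $N$, the law $\mathbb P_{\boldsymbol\gamma}$ is continuous in $\boldsymbol\gamma$ in total variation. An arbitrarily small perturbation makes all eigenvalues simple without affecting either argument. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

We first prove a regularity estimate, analogous to Biane's for additive free convolution [19]. Its constant does not depend on the size of the support of $\nu$.

**Lemma 2:** Suppose $\nu$ has mass at most $c_0$ and $\nu((1,\infty))\le1-\delta$. For $z\in\mathbb C^+$ with $|z|\le c_1$,

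$$|\omega_\nu(z)|\le C,\qquad|\omega_\nu'(z)|\le C(\operatorname{Im}z)^{-2/3},$$

where $C=C(c_0,c_1,\delta)$. In particular, vertical limits exist, and $|\omega_\nu(x+\mathrm iy)-\omega_\nu(x)|\le3Cy^{1/3}$ in this region.

*Proof:* Write $\omega=\omega_\nu(z)$, $v=\operatorname{Im}\omega$ and $\rho=\rho_\nu(\omega)$. By (2), $\rho<1$. Consider

$$z/\omega=1+\int\frac{t}{\omega-t}\,d\nu.$$

By Cauchy–Schwarz, the part $t>1$ of the integral has modulus at most $\sqrt{1-\delta}\le1-\delta/2$. The remaining part has modulus at most $\delta/4$ once $|\omega|\ge1+4c_0/\delta$, and then $|z|\ge\delta|\omega|/4$. Hence $|\omega|\le C_1$.

Choose $T_1>\max(1,C_1)$ with $(1-\delta)T_1^2/(T_1-C_1)^2\le1-\delta/2$. Then

$$1-\rho+\int_{t\le T_1}\frac{t^2}{|\omega-t|^2}\,d\nu\ge\frac\delta2,$$

and consequently

$$\operatorname{Re}\zeta_\nu'(\omega)=1-\rho+2v^2\int\frac{t^2}{|\omega-t|^4}\,d\nu\ge\frac{\delta v^2}{2(T_1+C_1)^2}.$$

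Also $\operatorname{Re}\zeta'_\nu(\omega)\ge1-\rho=\operatorname{Im}z/v$. Multiply the first bound by the square of the second, and use $\omega_\nu'=1/\zeta_\nu'$. ∎

Next, with principal logarithms and $\omega=\omega_\nu(z)$,

$$\int\log(z-\lambda)\,dF_\nu=\log\omega+\int\Big(\frac t{\omega-t}+\log(\omega-t)-\log\omega\Big)d\nu.\tag{12}$$

Indeed, both sides have derivative $1/\omega$, and both equal $\log z+o(1)$ as $z\to\mathrm i\infty$.

If $\omega_\nu(x)\ne0$, then $F_\nu$ has no atom at $x$, and the imaginary part of the left side tends to $\pi F_\nu((x,\infty))$ as $z$ descends to $x$. In particular, if $w=\omega_\nu(x)$ is real, nonzero and outside $\operatorname{supp}\nu$, then

$$F_\nu((x,\infty))=\begin{cases}\nu((w,\infty)),&w>0,\\1,&w<0.\end{cases}\tag{13}$$

*Proof of Proposition 2:* Drop the index $k$, and put $a=1-e$, $b=1+e$. Lemma 2, applied to $R/\gamma$, shows that $\omega=\omega_\nu(x)$ exists. It is not an atom of $\nu$, because $\rho_\nu<1$ along the approach. It is nonzero, because $\zeta_\nu(\omega)=x$. Thus $F_\nu((x,\infty))=u$.

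Since $Nu$ is not an integer, (13) shows that $\omega$ is not real. Then (2) gives $\rho_\nu(\omega)=1$. Rescale $R$ so that $|\omega|=w$. We must show that $a\le\gamma\le b$.

*Step 1: two identities for the true spectrum.* Let $\alpha=\arg\omega$ and $\psi(t)=\arg(\omega-t)-\alpha$. As $t$ runs over $(0,\infty)$, $\psi$ increases from $0$ to $\pi-\alpha$. By the law of sines,

$$\xi(t):=\frac t{|\omega-t|}=\frac{\sin\psi}{\sin\alpha}.$$

Using $\int\xi^2d\nu=1$, we get

$$\operatorname{Im}\int\frac{t}{\omega-t}\,d\nu=-\int\xi\sin(\alpha+\psi)\,d\nu=-\sin\alpha\cos\alpha-\int\sin\psi\cos\psi\,d\nu.$$

Define

$$g(s)=\frac3{\sin^3\alpha}\int_0^s\sin^2y\,dy=\frac{3(s-\sin s\cos s)}{2\sin^3\alpha}.$$

The imaginary part of (12) now reads $ug(\pi)=g(\alpha)+\int g(\psi)\,d\nu$.

Split $\nu=\nu_-+\nu_+$, where $\nu_-$ has mass $l$ on $(0,\gamma]$ and $\nu_+$ has mass $u$ on $[\gamma,\infty)$. Since $g(\pi)-g(\psi)=g(\pi-\psi)$, we have

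$$\int\xi^2d\nu=1,\qquad\int g(\pi-\psi)\,d\nu_+=g(\alpha)+\int g(\psi)\,d\nu_-.\tag{14}$$

*Step 2: two identities for the critical model.* Put $A=a/(w-a)$ and $B=b/(b-w)$. For the measure $l\delta_a+u\delta_b$ we have $\rho(w)=1$ and $\rho'(w)=0$. The second relation says $lA^2(A+1)=uB^2(B-1)$. Hence

$$lA^2+uB^2=1,\qquad uB^3=1+lA^3.\tag{15}$$

*Step 3: bounds on $g$.* The function $g(s)/\sin^3s$ increases on $(0,\pi)$, since its derivative has the sign of $\int_0^s\sin^2y\,(\cos y-\cos s)\,dy$. Its limit at zero is $1/\sin^3\alpha$. As $\pi-\psi>\alpha$, it follows that

$$g(\alpha)\ge1,\qquad g(\psi)\ge\xi^3,\qquad g(\pi-\psi)\ge g(\alpha)\xi^3.\tag{16}$$

In the other direction, $|\omega-t|\ge|w-t|$ gives $\xi\le t/|w-t|$ and

$$\frac{d}{dt}g(\psi(t))=\frac{3wt^2}{|\omega-t|^4}\le\frac{3wt^2}{(w-t)^4}.$$

Integrating over $(0,t)$ or over $(t,\infty)$ yields

$$g(\psi)\le\Big(\frac t{w-t}\Big)^3\quad(t<w),\qquad g(\pi-\psi)\le g(\alpha)-1+\Big(\frac t{t-w}\Big)^3\quad(t>w).\tag{17}$$

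*Step 4: comparison.* Suppose $\gamma<a$. On the support of $\nu_-$ we have $\xi<A$ and $g(\psi)\le A^3$. By (14)–(16),

$$\int\xi^3d\nu_+\le1+\frac{lA^3}{g(\alpha)}\le uB^3.$$

Hölder's inequality gives $\int\xi^2d\nu_+\le uB^2$. Hence $\int\xi^2d\nu<lA^2+uB^2=1$, contradicting (14).

Suppose $\gamma>b$. On the support of $\nu_+$ we have $\xi<B$. By (14)–(17) and $u<1$,

$$\int\xi^3d\nu_-\le uB^3-u-(1-u)g(\alpha)\le uB^3-1=lA^3.$$

Hence $\int\xi^2d\nu_-\le lA^2$, which gives the same contradiction. ∎

## APPENDIX C: PROOFS OF THEOREM 2 AND COROLLARY 1

Write $\hat\lambda_j(R)$ to show the dependence on $R$ for fixed $X$. It is the $j$th eigenvalue of $W^{1/2}RW^{1/2}$, and so is monotone in $R$.

Fix $T>1$. Let $\mathcal S$ be the set of pairs $(\nu,u)$ in which $\nu$ is a measure on $[1/T,T]$ with mass in $[c/2,2c]$, and

$$0\le u\le1-\delta,\qquad\nu((1,T])\le u\le\nu([1,T]).$$

This set is compact under weak convergence. Call $(R,k)$ *normalized* if $\gamma_k=1$ and the spectrum of $R$ lies in $[1/T,T]$. The next lemma adapts the use of exact separation in [11].

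**Lemma 3:** The law $F_\nu$ depends continuously on $(\nu,u)\in\mathcal S$. There is also a continuous function $\lambda$ on $\mathcal S$ with

$$F_\nu((\lambda,\infty))\le u\le F_\nu([\lambda,\infty))\tag{18}$$

such that

$$|\hat\lambda_k(R)-\lambda(\nu_R,u_k)|+d_L(\hat F_R,F_{\nu_R})\to0$$

in probability, uniformly over normalized pairs with $(\nu_R,u_k)\in\mathcal S$. Here $d_L$ is the Lévy distance.

*Proof:* Take any sequence of dimensions and normalized pairs with $N\to\infty$ and $(\nu_R,u_k)\to(\nu,u)\in\mathcal S$. Let $x>0$ be a continuity point of $F_\nu$. By (F1), with high probability $\hat\lambda_k>x$ if $F_\nu((x,\infty))>u$, and $\hat\lambda_k\le x$ if $F_\nu((x,\infty))<u$.

With at most two exceptions, the points with $F_\nu((x,\infty))=u$ lie outside $\operatorname{supp}F_\nu$. There (F2) applies, and $w=\omega_\nu(x)$ is positive by (13), since $u<1$. The value $w=1$ occurs for at most one $x$. For any other such $x$, choose a closed interval centered at $w$ that avoids $0$, $1$ and $\operatorname{supp}\nu$. It contains $o(N)$ eigenvalues of $R$, so moving them leaves the limit $\nu$ unchanged.

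- If $w>1$, raise them to the right endpoint. At most $M-k$ eigenvalues then exceed $w$. By (F3) and monotonicity, $\hat\lambda_k\le x$ with high probability.
- If $w<1$, lower them to the left endpoint. At least $M-k+1$ eigenvalues then exceed $w$, so $\hat\lambda_k>x$ with high probability.

Thus, for all but countably many $x$, $\mathbb P(\hat\lambda_k\le x)$ tends to $0$ or $1$, and the limit depends only on $(\nu,u,x)$. Since $\hat\lambda_k\le\|W\|$, it follows that $\hat\lambda_k$ converges in probability to a constant $\lambda(\nu,u)$ satisfying (18).

Every point of $\mathcal S$ is the limit of such a sequence. To see this, split $\nu$ at $1$ so that the upper part has mass $u$, discretize both parts, and insert an eigenvalue $1$ between them.

For continuity, let $(\nu^n,u^n)\to(\nu,u)$ in $\mathcal S$. Choose a normalized pair within $1/n$ of $(\nu^n,u^n)$, with $N\ge n$ so large that $(\hat\lambda_k,\hat F_R)$ is within $1/n$ of $(\lambda(\nu^n,u^n),F_{\nu^n})$ with probability at least $1-1/n$. The convergence just proved, applied to this diagonal sequence, gives continuity of $\lambda$ and $F_\nu$. Uniformity then follows from compactness by passing to subsequences. ∎

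Now let $R>0$ be arbitrary, fix an ordered eigenbasis, and put $\mathcal K=\{k:u_k\le1-\delta\}$. Let $R_k$ be $R/\gamma_k$ with its eigenvalues clipped to $[1/T,T]$. Set $\nu_k=\nu_{R_k}$ and $x_k=\lambda(\nu_k,u_k)$.

**Lemma 4:** In probability, uniformly in $R$,

$$\max_{k\in\mathcal K}\Big(|\hat\lambda_k(R_k)-x_k|+d_L(\hat F_{R_k},F_{\nu_k})\Big)\to0.$$

*Proof:* The matrices $R_k$ decrease with $k$, so $(k-\operatorname{tr}R_k)/N$ is increasing and bounded. Given $\sigma>0$, divide $\mathcal K$ into $O(1/\sigma)$ blocks of consecutive indices, on each of which this quantity varies by at most $\sigma$.

For a block $[k_1,k_2]$, obtain $R^+$ from $R_{k_1}$, and $R^-$ from $R_{k_2}$, by resetting to $1$ the eigenvalues indexed by the block. The pairs $(R^+,k_2)$ and $(R^-,k_1)$ are normalized.

For $k$ in the block, $R_k-R^+$ has at most $k_2-k$ positive eigenvalues, and $R^--R_k$ has at most $k-k_1$. Weyl's inequalities give

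$$\hat\lambda_{k_1}(R^-)\le\hat\lambda_k(R_k)\le\hat\lambda_{k_2}(R^+).$$

They also place the distribution function of $\hat F_{R_k}$ between those of $\hat F_{R^+}$ and $\hat F_{R^-}$, up to an error $\sigma$.

Finally, $k_2-k_1\le\sigma N$, and $R^\pm-R_k$ has trace norm at most $(1+T)\sigma N$. Apply Lemma 3 to the boundedly many pairs $(R^+,k_2)$ and $(R^-,k_1)$. Then use uniform continuity on $\mathcal S$ and let $\sigma\to0$. ∎

*Proof of Theorem 2:* The constants below depend on $c$ and $\delta$, and on $h$ where indicated, but not on $T$.

*Step 1: a good event.* Let $\Pi$ project onto the top $p=\min(M,\lfloor(1-\delta/2)N\rfloor)$ eigenvectors of $R$. Then $p/N\to c'\in(0,1)$. Apply (F3) to the matrix $\Pi$ at $w=(1-\sqrt{c'})/2$, where

$$\rho(w)=\frac{c'}{(1-w)^2}<1,\qquad s^2:=\zeta(w)=w\Big(1-\frac{c'}{1-w}\Big)>0.$$

With high probability, $\Pi W\Pi\ge s^2\Pi$ and $\|W\|\le C$. This is uniform in $R$, since (F3) holds along every sequence. We work on this event.

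For every vector $v$,

$$s\|\Pi v\|\le\|W^{1/2}v\|+\|W\|^{1/2}\|(I_M-\Pi)v\|.$$

Hence $W+I_M-\Pi\ge\kappa I_M$ for a constant $\kappa>0$. For $k\in\mathcal K$ and large $N$ we have $M-k+1\le p$. Therefore $Q=\gamma_kR^{-1}$ satisfies $Q\ge I_M-\Pi$, and $W+Q\ge\kappa I_M$.

The numbers $\hat\lambda_j/\gamma_k$ are the min–max values of $v^HWv/v^HQv$. Testing on the top $M-k+1$ and the bottom $k$ eigenvectors of $R$ gives

$$s^2\le\hat\lambda_k/\gamma_k\le C.$$

*Step 2: removal of the clipping.* Let $f(x)=x/(1+x)$. The numbers $f(\hat\lambda_j/\gamma_k)$ are the min–max values of $v^HWv/v^H(W+Q)v$. Clipping $R/\gamma_k$ from above raises $Q$ by at most $I_M/T$, so it changes this quotient by at most $1/(\kappa T)$. Clipping from below changes each sample eigenvalue by at most $\|W\|/T$. Hence

$$\big|f(\hat\lambda_j/\gamma_k)-f(\hat\lambda_j(R_k))\big|\le C/T\qquad(j\le M,\ k\in\mathcal K).\tag{19}$$

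For $z$ in a compact subset of $\mathbb C^+$, the function $(z-\lambda)^{-1}$ is uniformly Lipschitz in $z$ and in $f(\lambda)$, $\lambda\ge0$. Take $T$ large. By (19) and Lemma 4, with high probability and for all $k\in\mathcal K$, we have $|\hat\lambda_k/\gamma_k-x_k|\le C/T$, so that $x_k\in[s^2/2,C]$, and

$$\left|\frac{\gamma_k}{\hat\omega(\hat\lambda_k(1+\mathrm ih))}-\frac1{\omega_{\nu_k}(x_k(1+\mathrm ih))}\right|\le\frac{C_h}{T}.$$

*Step 3: conclusion.* Lemma 2 applies to every $\nu_k$, with constants independent of $T$. Choosing $T$ large in terms of $h$, we obtain

$$\big|\hat\omega(\hat\lambda_k(1+\mathrm ih))/\gamma_k-\omega_{\nu_k}(x_k)\big|\le Ch^{1/3}.$$

By (18), Proposition 2 applies to $R_k$, whose $k$th eigenvalue is $1$. It gives

$$1-e_k\le\frac{1-e_k^2}{w_k}\,|\omega_{\nu_k}(x_k)|\le1+e_k.$$

Since $(1-e_k^2)/w_k\le2$, the theorem follows. ∎

*Proof of Corollary 1:* The lower bounds follow from Theorem 1. For the upper bounds, use (6) for $k\in\mathcal K$ and the estimate zero otherwise. The zero estimate has relative error $1$. By continuity of $e$, this exceeds $e_k$ by an amount that vanishes as $\delta\to0$, uniformly over $k\notin\mathcal K$.

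For $k\in\mathcal K$, the law $\hat F_R$ gives mass at least $\delta$ to $[0,\hat\lambda_k]$. Therefore

$$\left|\operatorname{Im}\frac1{\hat\omega(\hat\lambda_k(1+\mathrm ih))}\right|\ge\frac{\delta h}{2\hat\lambda_k},\qquad\text{so}\qquad\frac{\hat\gamma_k}{\gamma_k}\le\frac{4\|W\|}{\delta h}.$$

In the Gaussian case $\mathbb E\|W\|^2$ is bounded, so the exceptional event in Theorem 2 contributes $o(1)$ to either risk. Let $N\to\infty$, then $h\to0$, then $\delta\to0$, and use (5). ∎
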